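# Additive Gaussian Graphical Models with Many Confounders: Optimal Graph Recovery without Clean Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a sparse Gaussian graphical model on $p$ variables when each of $q$ observed confounders adds a dense, nonparametric term to the precision matrix. Each confounder is inactive with some fixed probability, so unconfounded samples can be exponentially rare. We show that they are not needed. For independent confounders of bounded total effect and a fixed edge strength, $\mathrm{poly}(q)\log p$ samples suffice, and the estimator runs in polynomial time. We also determine the optimal rate. With $N=n/\log p$, $p\ge nq$ and $\log q\ll\log N\ll q$, the weakest recoverable edge has size
$$\theta^{(1+o(1))\log N/\log(q/\log N)}$$
for an explicit constant $\theta<1$. The method extends to dependent confounders and to Ising models.

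## 1. Introduction

An undirected graphical model describes the conditional independences among many variables. The graph seen in data is often distorted by the conditions of measurement. In functional MRI, for example, head motion is recorded, yet it still changes the estimated connectivity.

Geng, Yan, Kolar and Koyejo (2019) introduced the partially linear additive Gaussian graphical model (PLA-GGM) for this problem. Its parameter is a sparse target plus a dense, nonparametric function of an observed confounder. That function vanishes when the confounder is small. Their theory treats one confounder, and their method requires some clean samples.

Their application already has seven confounders. If each of $q$ independent confounders is small with probability $\alpha$, a sample is clean with probability $\alpha^q$. Once $q$ exceeds a multiple of $\log n$, there are typically no clean samples at all. This leads to our question: ***can a sparse graph be learned from $n\ll p$ samples when every sample is densely confounded, and at what rate?***

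Additivity identifies the target, but it is hard to exploit. It holds for the precision matrix, and estimating even one entry of a dense precision matrix accurately takes nearly $p$ samples (Kong and Valiant, 2018). Entries of the covariance matrix are easy to estimate, but they contain interactions of every order among the confounders.

**Main Contributions**

- We give a polynomial-time estimator that recovers edges of size $\kappa$ from $q^{O(\log(1/\kappa))}\log p$ samples, for fixed $\kappa$ and degree (Theorem 1). The effects of the confounders need not be sparse, low rank or smooth. Discarding confounded samples requires order $\alpha^{-q}\log p$ samples.
- We prove a matching lower bound, including the constant in the exponent (Theorem 2). When $q$ is below a small multiple of $\log N$, discarding is rate optimal. When $q\gg\log N$, no method has a polynomial rate, but consistency remains possible up to $q=N^{o(1)}$.
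- We extend the method to dependent confounders with a known law, and to Ising models (Theorems 3 and 4). Geng et al. left non-Gaussian models to future work.

## 2. Modeling

We observe $n$ independent copies $(z_i,g_i)$ of $(Z,G)\in\mathbb R^p\times\mathbb R^q$. We use the centered precision parametrization
$$Z\mid G=g\ \sim\ \mathcal N\big(0,\Omega(g)^{-1}\big),\qquad \Omega(g)=\Omega_0+\sum_{j=1}^qR_j(g_j).\tag{1}$$
The target is the graph of the nonzero off-diagonal entries of $\Omega_0$. Write $\Sigma_0=\Omega_0^{-1}$.

The $R_j$ are unknown measurable functions with values in the symmetric matrices. Following Geng et al., we assume that for a known $g^*>0$,
$$R_j(g_j)=0\quad\text{whenever }|g_j|\le g^*.\tag{2}$$
We call $[-g^*,g^*]$ the *clean window*.

The only other restriction on the $R_j$ concerns their total size. For a constant $\Lambda>1$,
$$\Omega(g)\preceq\Lambda\,\Omega(g')\quad\text{for all }g,g'\in\mathbb R^q.\tag{3}$$
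Thus confounding changes the variance of any linear combination of $Z$ by a factor of at most $\Lambda$. This allows spurious edges of constant size.

## 3. Extrapolation Method

The idea is to regard the average covariance as a function of the probability that a confounder is clean. The data reveal the first few derivatives of this function at $\alpha$, and we need its value at $1$.

### 3.1 The Covariance Path

For $x\in\{\pm1\}^q$ and $t\in\mathbb C$, put
$$\mu_t(x)=\prod_{j=1}^q\frac{1+tx_j}2.$$
The value $x_j=+1$ will mean that confounder $j$ is clean. Clean probability $\alpha$ then corresponds to $t_\alpha=2\alpha-1$.

For $0<a<1$, define the ellipse $\mathcal E_a=\{t:|t-1|+|t+1|<a+a^{-1}\}$. Set
$$\rho=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}.$$
For $0\le\alpha<1$, let $\varphi_\alpha$ be the conformal map of $\mathcal E_\rho$ onto the unit disc with $\varphi_\alpha(t_\alpha)=0$ and $\varphi_\alpha'(t_\alpha)>0$. The constant that governs the problem is
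$$\theta_\alpha:=\varphi_\alpha(1)=4\rho(1-\alpha)\prod_{l\ge1}\big(1-2t_\alpha\rho^{2l}+\rho^{4l}\big)^{2(-1)^l}\in(0,1).\tag{4}$$
For a function $f$ holomorphic near $t_\alpha$, define
$$\operatorname{Ext}_kf=\sum_{l=0}^k\theta_\alpha^l\,[\zeta^l]\,f\big(\varphi_\alpha^{-1}(\zeta)\big),$$
where $[\zeta^l]$ extracts a Taylor coefficient at $0$. This is a real linear combination of the derivatives of $f$ at $t_\alpha$ of order at most $k$.

**Lemma 1.** *Assume (1) and (3). Let $G^+,G^-$ be random vectors in $\mathbb R^q$, and let $G^x$ have $j$th coordinate $G_j^{x_j}$. Put*
$$F(t)=\sum_x\mu_t(x)\,\mathbb E\big[\Omega(G^x)^{-1}\big].$$
*Then $\operatorname{Re}F(t)\succ0$ on $\mathcal E_\rho$, and*
$$\|F(1)-\operatorname{Ext}_kF\|_{\rm op}\le\frac{2\Lambda\|\Sigma_0\|_{\rm op}}{1-\theta_\alpha}\,\theta_\alpha^{k+1}.$$

The ellipse and the bound do not depend on $p$ or $q$.

### 3.2 Extrapolation Weights

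Define $L_t(x)=\mu_t(x)/\mu_{t_\alpha}(x)$ and
$$w_k(x)=\operatorname{Ext}_k\big[t\mapsto L_t(x)\big].$$
The weight $w_k(x)$ depends only on the number of coordinates equal to $+1$. It can be computed by power series arithmetic.

**Lemma 2.** *For $0<\alpha<1$ there is $A=A(\alpha,\Lambda)$ such that, for $1\le k\le q$,*
$$\sum_x\mu_{t_\alpha}(x)\,w_k(x)^2\le(Aq/k)^k.$$

### 3.3 The Estimator

The estimator uses a lower bound $\alpha$ on the clean probabilities, an order $k$, a tolerance $\lambda$ and a small constant $c_0=c_0(\alpha)$.

1. From the first $\lfloor n/2\rfloor$ samples, compute the frequency $\hat\alpha_j$ with which confounder $j$ is clean.
2. In the remaining samples, give each clean $g_{ij}$ the mark $x_{ij}=+1$ independently with probability $\alpha/\max(\alpha,\hat\alpha_j)$. Set all other marks to $-1$.
3. From these samples form $\lceil16\log p\rceil$ disjoint blocks of size $n_b=\lfloor c_0n/(q+\log p)\rfloor$. Let $\hat\Sigma$ be the entrywise median of the block averages of $w_k(x_i)z_iz_i^\top$.
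4. Let column $u$ of $\hat\Omega_0$ minimize $\|\omega\|_1$ subject to $\|\hat\Sigma\omega-e_u\|_\infty\le\lambda$.

Step 4 is the CLIME linear program of Cai, Liu and Luo (2011).

## 4. Sparsistency and Its Optimal Rate

### 4.1 Assumptions

Conditions (1)–(3) hold throughout. The first assumption concerns the target alone.

**Assumption 1.** The eigenvalues of $\Omega_0$ lie in $[M^{-1},M]$, and its graph has maximum degree at most $d$. Here $M>1$ and $d\ge1$.

The second asks that each confounder, taken separately, is sometimes clean. Section 6.1 relaxes the independence.

**Assumption 2.** The variables $G_1,\dots,G_q$ are independent, and $\Pr(|G_j|\le g^*)\ge\alpha$ for all $j$, where $0<\alpha<1$. Their laws are otherwise unknown.

### 4.2 Main Theoretical Results

**Theorem 1.** *Under Assumptions 1 and 2 there is $C=C(\alpha,\Lambda,M)$ with the following property. Let $p\ge2$, $1\le k\le q$ and $n\ge C(q+\log p)$. Put*
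$$\Delta=C\left(\theta_\alpha^k+\sqrt{\Big(\frac{Aq}{k}\Big)^k\,\frac{q+\log p}{n}}\right),\qquad\lambda=M\sqrt{d+1}\,\Delta.\tag{5}$$
*Then, with probability at least $1-1/p$,*
$$\|\hat\Omega_0-\Omega_0\|_{\max}\le2(d+1)M^2\Delta.$$

Suppose every edge has absolute weight at least a fixed $\kappa$. Take $k=\lceil\log(C'd/\kappa)/\log(1/\theta_\alpha)\rceil$ with $C'$ large, and let $q\ge k$. Thresholding $\hat\Omega_0$ at $\kappa/2$ then recovers the graph from $O(q^k(q+\log p))$ samples.

To state the converse, let $\kappa^*=\kappa^*(n,p,q)$ be the weakest recoverable edge strength. It is the infimum of those $\kappa$ for which some procedure outputs the correct graph with probability at least $2/3$, in every model that satisfies our assumptions and has all edges of absolute weight at least $\kappa$.

**Theorem 2.** *Fix $\alpha,\Lambda,M,d$ and $g^*$. Let $N=n/\log p\to\infty$, with $q\le N$ and $p\ge nq$.*

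*(i) If $\log q=o(\log N)$ and $\log N=o(q)$, then*
$$\kappa^*=\theta_\alpha^{(1+o(1))k_N},\qquad k_N:=\frac{\log N}{\log(q/\log N)}.$$
*The estimator of Section 3.3 attains this rate.*

*(ii) There is $c>0$ such that $\kappa^*\asymp(\alpha^qN)^{-1/2}$ when $q\le c\log N$. Using only the clean samples attains this rate.*

*(iii) If $q\asymp\log N$, then $\log(1/\kappa^*)\asymp\log N$.*

*(iv) If $\log N=O(\log q)$, then $\kappa^*$ is bounded away from zero.*

*Moreover, suppose in case (i) that $p\ge n^2q$, and fix $0<\theta'<\theta_\alpha$. Then $\kappa^*\ge(\theta')^{k_N}$ eventually, even over smooth $R_j$ whose derivatives are bounded in operator norm by suitable constants independent of $n,p,q$.*

For example, let each confounder be clean half of the time, and let confounding at most double any variance. Then $\theta_{1/2}\approx0.343$. Each further factor of roughly $q$ in the sample size divides the recoverable edge strength by about three, and no method improves this exponent.

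Part (ii) shows that the root-$n$ rate for one confounder is already attained without the confounded samples. In regime (i) the situation is reversed: there may be no clean samples, and the graph is still recoverable.

## 5. Related Methods

### 5.1 Covariate-Dependent and Latent-Variable Models

Kernel methods (Zhou, Lafferty and Wasserman, 2010; Kolar, Parikh and Xing, 2010) use samples near the covariate value of interest. Like the PLA-GGM estimator, they need samples that are exponentially rare in $q$.

Gaussian graphical regression (Zhang and Li, 2023; Liu and Yu, 2024) permits many covariates, but assumes that their effects are linear and sparse. Latent-variable models (Chandrasekaran, Parrilo and Willsky, 2012) permit a dense effect of low rank, with guarantees for $n\gtrsim p$. We know of no earlier guarantee for $n\ll p$ with general dense effects and no nearly clean samples.

### 5.2 Extrapolation

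For additive energy models, Mahajan et al. (2024) show that unseen combinations of attributes can be identified. Yi et al. (2026) give a more general identification theory. Our results concern the number of samples needed in high dimension.

The closest estimator is that of Cortez, Eichhorn and Yu (2022). They extrapolate from a Bernoulli design to a corner of the cube, assuming that the outcome is exactly a low-degree polynomial. Here the outcome has full degree, and Lemma 1 takes the place of that assumption.

Passing to a single variable $t$ is the symmetrization of Minsky and Papert (1969). Truncating a Taylor series after a conformal change of variable is classical; see Barvinok (2016). Complex-analytic methods give optimal rates in population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). Conformal maps of ellipses also appear in recent minimax theory for extrapolation beyond overlap (arXiv:2612.45279).

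### 5.3 Lower-Bound Techniques

Our hardest models use the search iterate of Grover (1996), which happens to be additive in the confounders. Encoding an iteration in a matrix inverse follows Harrow, Hassidim and Lloyd (2009). Hiding dependence in random dense directions is standard in regression lower bounds (Verzelen and Gassiat, 2018). We combine these devices to build models of the form (1) that fill exactly the ellipse of Lemma 1.

## 6. Extensions

### 6.1 Dependent Confounders

**Theorem 3.** *Replace Assumption 2 by the following: the law of $G$ is known, and $\Pr(|G_j|\le g^*\mid G_{-j})\ge\alpha$ almost surely for every $j$. In the regime of Theorem 2(i), the worst case over such laws satisfies*
$$\theta_\alpha^{(1/2+o(1))k_N}\le\kappa^*\le\theta_0^{(1/2-o(1))k_N}.$$

Dependence therefore costs a constant factor in the exponent, and this factor is at least two.

### 6.2 Ising Models

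Let $Z\in\{\pm1\}^p$ have conditional law proportional to $\exp\big(\sum_{u<v}\Theta_{uv}(g)z_uz_v\big)$, where $\Theta(g)=\Theta_0+\sum_jR_j(g_j)$.

**Theorem 4.** *Assume (2) and Assumption 2. Suppose that $\Theta_0$ has degree at most $d$, and that for some $0<\gamma<1$,*
$$\max_u\sum_{v\ne u}|\Theta_{uv}(g)|\le1-\gamma\quad\text{for all }g.$$
*There are $\vartheta<1$, $A$ and $C$, depending only on $(\alpha,\gamma,d)$, with the following property. For $1\le k\le q$, an estimator computable in time $\mathrm{poly}(n,q)\,p^{O(d)}$ satisfies, with probability at least $1-1/p$,*
$$\|\hat\Theta_0-\Theta_0\|_{\max}\le C\left(\vartheta^k+\sqrt{\Big(\frac{Aq}k\Big)^k\,\frac{q+\log p}n}\right).$$

## 7. Conclusions and Future Works

Under additive confounding, a sparse graph can be learned without clean samples and with logarithmic dependence on the dimension. The number of confounders determines the rate, which we have found.

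Several questions remain open. We have not determined the constant in the exponent when $q\asymp\log N$, or closed the gap in Theorem 3. Our lower bounds require $p\ge nq$, and faster rates may be possible in lower dimension. We have not treated confounded means or dependent confounders with an unknown law.

## References

- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions.* Springer.
- Barvinok, A. and Barvinok, N. (2021). More on zeros and approximation of the Ising partition function. arXiv:2005.11232.
- Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.*
- Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA.*
- Chandrasekaran, V., Parrilo, P. and Willsky, A. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.*
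- Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Exploiting neighborhood interference with low order interactions under unit randomized design. arXiv:2208.05553.
- *Extrapolation beyond overlap: Minimax risk and model sensitivity.* arXiv:2612.45279.
- Geng, S., Yan, M., Kolar, M. and Koyejo, O. (2019). Partially linear additive Gaussian graphical models. *ICML.*
- Grover, L. (1996). A fast quantum mechanical algorithm for database search. *STOC.*
- Harrow, A., Hassidim, A. and Lloyd, S. (2009). Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.*
- Kolar, M., Parikh, A. and Xing, E. (2010). On sparse nonparametric conditional covariance selection. *ICML.*
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Liu, R. and Yu, G. (2024). Convex estimation of Gaussian graphical regression models with covariates. arXiv:2410.06326.
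- Mahajan, D. et al. (2024). Compositional risk minimization. arXiv:2410.06303.
- Minsky, M. and Papert, S. (1969). *Perceptrons.* MIT Press.
- Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS.*
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli.*
- Yi, S., Lu, Y., Squires, C. and Ravikumar, P. (2026). Concept modulation models: a unified framework for identifiability and extrapolation. arXiv:2606.18509.
- Zhang, J. and Li, Y. (2023). High-dimensional Gaussian graphical regression models with covariates. *JASA.*
- Zhou, S., Lafferty, J. and Wasserman, L. (2010). Time varying undirected graphs. *Machine Learning.*

# Supplements

## A. Proof of Lemma 1

**Positivity.** By averaging, we may assume that $G^+$ and $G^-$ are deterministic. By additivity,
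$$\Omega(G^x)=\bar\Omega+W(x),\qquad W(x)=\sum_jx_jW_j,$$
with $\bar\Omega\succ0$ and real symmetric $W_j$. Applying (3) to $G^x$ and $G^{-x}$ gives
$$\pm W(x)\preceq\frac{\Lambda-1}{\Lambda+1}\,\bar\Omega.\tag{6}$$

Write $t\in\mathcal E_\rho$ as $\cos\omega$, with $\omega=\omega_1+i\omega_2$. Since $|t-1|+|t+1|=2\cosh\omega_2$, we have
$$\cosh\omega_2<\frac{\rho+\rho^{-1}}2=\frac{\Lambda+1}{\Lambda-1}.\tag{7}$$

Let $X_j(\omega)$ act on the $j$th factor of $(\mathbb C^2)^{\otimes q}$ by
$$\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&-\cos\omega\end{pmatrix}.$$
These matrices commute and square to $I$. Hence the matrices $\Pi_x(\omega)=\prod_j\frac12(I+x_jX_j(\omega))$ are idempotents that sum to $I$, annihilate one another, and satisfy $X_j\Pi_x=x_j\Pi_x$. The top left entry of $\Pi_x(\omega)$ is $\mu_t(x)$. Put
$$H=\bar\Omega\otimes I+\sum_jW_j\otimes X_j(\omega)=\sum_x\Omega(G^x)\otimes\Pi_x(\omega).$$
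Then $H^{-1}=\sum_x\Omega(G^x)^{-1}\otimes\Pi_x(\omega)$, so $F(t)$ is a principal block of $H^{-1}$.

The matrix $H$ is complex symmetric, so its Hermitian part is its entrywise real part. Since $\operatorname{Re}X_j(\omega)=\cosh(\omega_2)X_j(\omega_1)$, this part equals
$$\sum_x\big(\bar\Omega+\cosh(\omega_2)W(x)\big)\otimes\Pi_x(\omega_1).$$
The $\Pi_x(\omega_1)$ are orthogonal projections, so (6) and (7) show that the sum is positive definite. Therefore $H^{-1}$ has positive definite Hermitian part, and $\operatorname{Re}F(t)\succ0$.

**Truncation.** Write $F(\varphi_\alpha^{-1}(\zeta))=\sum_lC_l\zeta^l$. The $C_l$ are real symmetric. For a real unit vector $u$, the function $u^\top F(\varphi_\alpha^{-1}(\zeta))u$ has positive real part in the unit disc. Carathéodory's coefficient inequality and (3) give
$$|u^\top C_lu|\le2u^\top C_0u=2u^\top F(t_\alpha)u\le2\Lambda\|\Sigma_0\|_{\rm op}.$$
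Since $F(1)=\sum_lC_l\theta_\alpha^l$, summing over $l>k$ finishes the proof. ∎

**Verification of (4).** Let $h(\xi)=1-2t_\alpha\xi+\xi^2$, whose zeros lie on the unit circle. For $t=(z+z^{-1})/2$, consider
$$\phi(t)=2\rho(t-t_\alpha)\prod_{l\ge1}\big[h(\rho^{2l}z)\,h(\rho^{2l}/z)\big]^{(-1)^l}.$$
The infinite product is invariant under $z\mapsto1/z$. It has no zeros or poles for $\rho\le|z|\le1/\rho$, and it is positive for $|z|=1$.

On $\partial\mathcal E_\rho$, write $z=u/\rho$ with $|u|=1$, and set $f_j=|h(\rho^ju)|$. Then
$$|\phi|=f_1(f_1f_3)^{-1}(f_3f_5)(f_5f_7)^{-1}\cdots=1.$$
Thus $\phi$ has modulus one on the boundary and a single simple zero, at $t_\alpha$, where $\phi'>0$. It follows that $\phi=\varphi_\alpha$. Taking $z=1$ gives (4).

## B. Proof of Lemma 2

Norms in this proof are those of $L^2(\mu_{t_\alpha})$. A computation in each coordinate gives, for complex $t$,
$$\|L_t\|^2=\Big(1+\frac{|t-t_\alpha|^2}{4\alpha(1-\alpha)}\Big)^q.$$
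By the Schwarz lemma, $|\varphi_\alpha^{-1}(\zeta)-t_\alpha|\le(\rho+\rho^{-1})|\zeta|$.

On the circle of radius $r=\frac12\theta_\alpha\sqrt{k/q}$ we therefore have $\|L_{\varphi_\alpha^{-1}(\zeta)}\|\le e^{Ck}$, with $C=C(\alpha,\Lambda)$. Cauchy's formula and $\theta_\alpha/r\ge2$ yield
$$\|w_k\|\le e^{Ck}\sum_{l\le k}(\theta_\alpha/r)^l\le2e^{Ck}(4q/k)^{k/2}.\qquad∎$$

## C. Proof of Theorem 1

**The marks.** Let $\alpha_j=\Pr(|G_j|\le g^*)$ and $n_1=\lfloor n/2\rfloor$. The errors $\hat\alpha_j-\alpha_j$ are independent and sub-Gaussian with variance proxy $1/(4n_1)$. Hence $\mathbb E\exp\{n_1(\hat\alpha_j-\alpha_j)^2\}\le\sqrt2$. With probability at least $1-1/(2p)$,
$$n_1\sum_j(\hat\alpha_j-\alpha_j)^2\le q+\log(2p).$$
Condition on a first half of the data for which this holds.

The marks are then independent, and $\Pr(x_j=1)=\alpha_j':=\alpha\alpha_j/\max(\alpha,\hat\alpha_j)$. Since $\alpha_j\ge\alpha$,
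$$|\alpha'_j-\alpha|\le|\alpha_j-\max(\alpha,\hat\alpha_j)|\le|\alpha_j-\hat\alpha_j|.$$
Given $x$, the $G_j$ are independent with laws $\nu_j^{x_j}$, where $\nu_j^+$ is supported in the clean window. If $\alpha_j'=1$, choose $\nu_j^-$ arbitrarily.

Define the *ideal law* by drawing $x$ from $\mu_{t_\alpha}$ and keeping this conditional law of $(G,Z)$. For one block, the Kullback–Leibler divergence of the actual law from the ideal law is at most
$$n_b\sum_j\frac{(\alpha'_j-\alpha)^2}{\alpha(1-\alpha)}.$$
Choose $c_0$ small. Then the blocks fit in the second half of the data, and by Pinsker's inequality the two block laws are within $1/16$ in total variation.

**The covariance.** Apply Lemma 1 with $G^\pm\sim\bigotimes_j\nu_j^\pm$ independent. By (2), $F(1)=\Sigma_0$. Under the ideal law,
$$\mathbb E[w_kZZ^\top]=\operatorname{Ext}_kF,\qquad\mathbb E[w_k^2Z_u^2Z_v^2]\le V:=3\Lambda^2M^2(Aq/k)^k.$$
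By Chebyshev's inequality, an entry of a block average is within $4\sqrt{V/n_b}$ of the corresponding entry of $\operatorname{Ext}_kF$ with ideal probability at least $15/16$. The actual probability is therefore at least $7/8$.

By Hoeffding's inequality, the median fails to have this accuracy with probability at most $p^{-9/2}$. A union bound over the entries and Lemma 1 give $\|\hat\Sigma-\Sigma_0\|_{\max}\le\Delta$, with total failure probability at most $1/p$.

**The precision matrix.** Column $\omega_u$ of $\Omega_0$ has at most $d+1$ nonzero entries, so $\|\omega_u\|_1\le M\sqrt{d+1}$. It is therefore feasible in step 4, and the solution satisfies $\|\hat\omega_u\|_1\le M\sqrt{d+1}$. It follows that $\|\Sigma_0\hat\omega_u-e_u\|_\infty\le2\lambda$. Multiplying by $\Omega_0$ gives
$$\|\hat\omega_u-\omega_u\|_\infty\le2\lambda M\sqrt{d+1}=2(d+1)M^2\Delta.\qquad∎$$

## D. Proof of Theorem 2

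The next lemma turns a polynomial that is small on the observed data into an edge that cannot be found. It allows any law of $G$.

**Lemma 3.** *Fix $0<a<\rho$. There is $\delta=\delta(a,\Lambda,M)>0$ such that the following holds for all large $p$ and all $q\le N$. Let $\beta:\mathbb R\to[0,\pi/2]$ be measurable and vanish on the clean window, and put*
$$\tau(g)=\frac1q\sum_j\cos2\beta(g_j).$$
*Let $P$ be a real polynomial with $P(1)\neq0$ and*
$$\sup_{\mathcal E_a}|P|\le\delta,\qquad\deg P\le\tfrac1{32}\log p,\qquad\mathbb E\,P(\tau(G))^2\le\frac1{8N}.\tag{8}$$
*Suppose that either (a) $p\ge nq$ and each $G_j$ is atomless, or (b) $p\ge n^2q$.*

*Then there is a family of models satisfying (1)–(3) and Assumption 1, each with a single edge of weight $P(1)$, on which no procedure has worst-case success probability at least $2/3$. In case (b), each $R_j$ is a trigonometric polynomial of degree at most two in $\beta(g_j)$, with coefficients of bounded operator norm.*

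*Proof.* We choose $\varepsilon>0$ small in terms of $(a,\Lambda,M)$, and then $\delta$ small in terms of $\varepsilon$ and $a$.

**Expand the polynomial.** Let $J=\lfloor\frac1{32}\log p\rfloor$, and let $T_l$ be the Chebyshev polynomials. Write
$$P(t)=P(1)-\frac{1-t}2\sum_{l=0}^{J-1}c_la^lT_l(t).\tag{9}$$
On $\partial\mathcal E_a$ we have $t=(z/a+a/z)/2$ with $|z|=1$, and $a^lT_l(t)=(z^l+a^{2l}z^{-l})/2$. Parseval's identity gives $\|c\|_2\le8\delta/\operatorname{dist}(1,\partial\mathcal E_a)$. Thus we may assume that $\|c\|_2\le\varepsilon^2$ and $\delta\le\varepsilon^2$.

**Build an additive orthogonal matrix.** On $\mathbb R^{2q}$, let $s=q^{-1/2}(1,0,1,0,\dots,1,0)^\top$ and
$$O(g)=\bigoplus_{j=1}^q\begin{pmatrix}\cos2\beta(g_j)&\sin2\beta(g_j)\\ \sin2\beta(g_j)&-\cos2\beta(g_j)\end{pmatrix},\qquad U(g)=(2ss^\top-I)\,O(g).$$
The Grover iterate $U$ is orthogonal and additive in $g$. Since $s^\top Os=\tau$, we have $Us=2\tau s-Os$ and $U^{-1}s=Os$. So $s$ is an eigenvector of $(U+U^{-1})/2$ with eigenvalue $\tau$. Because $T_l((U+U^{-1})/2)=(U^l+U^{-l})/2$,
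$$s^\top U^{\pm l}s=T_l(\tau).\tag{10}$$

**Build an autoregression.** Let $K_0=(a^{|l-l'|})_{0\le l,l'<J}$. This AR(1) covariance matrix has a tridiagonal inverse. Its eigenvalues lie in $[\lambda_a^{-1},\lambda_a]$, where
$$\lambda_a=\frac{1+a}{1-a}<\frac{1+\rho}{1-\rho}=\sqrt\Lambda.$$
With $\mathcal D=\operatorname{diag}(I,U,\dots,U^{J-1})$, put
$$K(g)=\mathcal D(K_0\otimes I)\mathcal D^\top.$$
The blocks of $K$ are $a^{|l-l'|}U^{l-l'}$, and those of $K^{-1}$ are $(K_0^{-1})_{ll'}U^{l-l'}$. The latter involve only $I$, $U$ and $U^\top$, so $K(g)^{-1}$ is additive in $g$.

**Choose random directions.** Let $m=\lfloor p/(4q^2J)\rfloor$. Since $4q^2J\le qn\le p$, we have $m\ge1$ and
$$qm\ge\frac{p}{8qJ}\ge\frac{4p}{q\log p}.\tag{11}$$
For each $j$, partition $\mathbb R$ into cells. In case (a), use $n$ cells of equal $G_j$-probability. In case (b), use one cell.

Let $\sigma_j:\mathbb R\to\{\pm m^{-1/2}\}^m$ be constant on each cell, with all its values independent and uniform. Define
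$$b(g)=q^{-1/2}\big(\sin\beta(g_j)\,\sigma_j(g_j)\big)_{j\le q}\in\mathbb R^{qm}.$$
Both $b(g)$ and $\|b(g)\|^2=(1-\tau(g))/2$ are additive, and both vanish at $g=0$.

**Define the models.** Split the coordinates as $Z=(y,Y)$, where $Y\in\mathbb R^J\otimes\mathbb R^{2q}\otimes\mathbb R^{qm}$ and $y=(y_0,\dots,y_{p'})$. Then $p'\ge p/2-1$. Let $e_0$ be the first basis vector of $\mathbb R^J$. For $1\le\ell\le p'$, set
$$v(y)=\big(\varepsilon y_\ell\,e_0+\varepsilon^{-1}y_0\,c\big)\otimes s.$$
Model $(\ell,\sigma)$ has the precision matrix of the quadratic form
$$\|y\|^2+2P(1)y_0y_\ell+\varepsilon^2\|b\|^2y_\ell^2-2\langle v(y)\otimes b,Y\rangle+Y^\top(K^{-1}\otimes I)Y.\tag{12}$$
Every term is additive in $g$, and is constant as $g_j$ ranges over the clean window. So (1) and (2) hold.

The matrix of (12) is within $O(\varepsilon)$ of $I\oplus(K^{-1}\otimes I)$ in operator norm. For small $\varepsilon$ its eigenvalues lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$, so (3) holds.

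Finally, replace $Y$ by $(K(0)^{-1/2}\otimes I)Y$. This linear map preserves (1)–(3). It makes $\Omega_0$ the identity plus the single edge $\{0,\ell\}$, of weight $P(1)$, so Assumption 1 holds. In case (b) the $\sigma_j$ are constant, so the $R_j$ have the stated form. The map is invertible and does not depend on $(\ell,\sigma)$, so we may compute divergences in the coordinates of (12).

**Integrate out $Y$.** Completing the square in (12) gives
$$Y\mid y,g,\sigma\ \sim\ \mathcal N\big(Kv(y)\otimes b,\ K\otimes I\big).$$
The marginal precision form of $y$ consists of the first three terms of (12), minus $\|b\|^2v(y)^\top Kv(y)$. By (10),
$$v(y)^\top Kv(y)=\varepsilon^2y_\ell^2+2y_0y_\ell\sum_lc_la^lT_l(\tau)+\varepsilon^{-2}y_0^2\,(c\otimes s)^\top K(c\otimes s).$$
By (9), the marginal form is therefore
$$\|y\|^2-\eta(g)y_0^2+2P(\tau(g))\,y_0y_\ell.\tag{13}$$
Here $\eta=\varepsilon^{-2}\|b\|^2(c\otimes s)^\top K(c\otimes s)\le\lambda_a\varepsilon^2$, and $\eta$ does not depend on $(\ell,\sigma)$.

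**Bound the divergence.** Let $\mathbb P_\ell$ be the law of all $n$ samples, averaged over $\sigma$. Define a reference law $\mathbb Q$ with independent samples and the same law of $G$. Under $\mathbb Q$, given $g$, the vector $y$ has precision form $\|y\|^2-\eta(g)y_0^2$, and independently $Y\sim\mathcal N(0,K\otimes I)$.

We apply the chain rule, starting with $(g_i,y_i)_{i\le n}$. Put $\varrho^2=P(\tau)^2/(1-\eta)$. Given $g$, the divergence for one sample is
$$\frac{\varrho^2}{1-\varrho^2}+\frac12\log(1-\varrho^2)\le2P(\tau)^2.$$
By (8), these variables contribute at most $\frac14\log p$.

The form (13) does not involve $\sigma$. So $\sigma$ keeps its prior law after conditioning on all the $(g_i,y_i)$. Put $h_i=v(y_i)^\top K(g_i)v(y_i)\ge0$, and let $b'$ be built from an independent copy of $\sigma$. The conditional $\chi^2$ divergence of the $Y_i$ satisfies
$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\exp\Big(\sum_ih_i\langle b(g_i),b'(g_i)\rangle\Big)=\prod_j\prod_{\text{cells }I}\cosh^m\Big(\frac1{qm}\sum_{i:\,g_{ij}\in I}h_i\sin^2\beta(g_{ij})\Big).$$
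We use $\mathrm{KL}\le\log(1+\chi^2)$ and $\log\cosh u\le u^2/2$. The conditional divergence is then at most
$$\frac1{2q^2m}\sum_j\sum_{i,i'}h_ih_{i'}\,\mathbf 1\{g_{ij}\text{ and }g_{i'j}\text{ lie in the same cell}\}.$$

Since $v(y)^\top Kv(y)\le2\lambda_a\varepsilon^2(y_0^2+y_\ell^2)$, we have $\mathbb E[h_ih_{i'}\mid g_1,\dots,g_n]\le1$ for small $\varepsilon$. The expectation of the last display is thus at most $n/(qm)$ in case (a), and at most $n^2/(qm)$ in case (b). By (11), it is at most $\frac14\log p$ in both cases.

Hence $\mathrm{KL}(\mathbb P_\ell\|\mathbb Q)\le\frac12\log p$ for every $\ell$. The graph determines $\ell$. By Fano's inequality, the average success probability is at most
$$\frac{\frac12\log p+\log2}{\log p'},$$
which is below $2/3$ for large $p$. ∎

The second lemma supplies the polynomial.

**Lemma 4.** *For $0<\alpha<1$ and $0<\theta'<\theta_\alpha$, there are $a<\rho$ and a real polynomial $B$ such that $B(t_\alpha)=0$, $B(1)\ge\theta'$ and $|B|\le1$ on $\mathcal E_a$.*

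*Proof.* For $0<r<1$, the function $\varphi_\alpha(t_\alpha+r(t-t_\alpha))$ is holomorphic near the closure of $\mathcal E_\rho$, and has modulus less than one there. For $r$ near $1$, its value at $1$ exceeds $\theta'$.

Its Chebyshev series has real coefficients and converges uniformly on the closed ellipse. Take a long partial sum and subtract its value at $t_\alpha$. The resulting polynomial $B$ has $B(1)\ge\theta'$ and $|B|<1$ on the closed ellipse. By continuity, $|B|\le1$ on a slightly larger ellipse. ∎

We now prove the theorem. In the lower bounds, the $G_j$ are independent and uniform on $[-g^*/\alpha,g^*/\alpha]$. Unless stated otherwise, $\beta(u)=\frac\pi2\mathbf 1\{|u|>g^*\}$, so that $\mathbb E\tau(G)=t_\alpha$.

Take $B$ from Lemma 4 and put $P=\delta B^k$. On $[-1,1]$ we have $|B(t)|\le C_B|t-t_\alpha|$. Hoeffding's inequality then gives
$$P(1)\ge\delta(\theta')^k,\qquad\mathbb E\,P(\tau(G))^2\le(Ck/q)^k.\tag{14}$$

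**Part (i).** Here $k_N\to\infty$ and $k_N=o(\log N)$. Also $\log(q/k_N)\sim\log(q/\log N)$. So for fixed $r,C>0$ and $k\sim rk_N$,
$$(Cq/k)^k=N^{r+o(1)}.\tag{15}$$

For the upper bound, take $r<1$ in Theorem 1. Since $q=N^{o(1)}$, the second term of (5) is $N^{-(1-r)/2+o(1)}$. This is negligible beside $\theta_\alpha^k=N^{-o(1)}$. Hence $\kappa^*=O(\theta_\alpha^k)$.

For the lower bound, take $r>1$. Then $\deg P=o(\log p)$, and (14) and (15) give (8). Lemma 3(a) yields $\kappa^*\ge\delta(\theta')^k$. Let $r\to1$ and $\theta'\to\theta_\alpha$.

For the claim about smooth effects, use a fixed smooth $\beta$ that vanishes on the window and equals $\pi/2$ outside a slightly larger interval. Then $\mathbb E\tau=t_{\alpha'}$, where $\alpha'=\mathbb E\cos^2\beta(G_1)$ can be made arbitrarily close to $\alpha$. Repeat the lower bound with $\alpha'$ and Lemma 3(b). By (4), $\theta_{\alpha'}\to\theta_\alpha$ as $\alpha'\to\alpha$.

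**Part (ii).** For small $c$ we have $\alpha^qN\to\infty$. With probability tending to one, at least $\alpha^qn/2$ samples are clean. By Bernstein's inequality, their sample covariance has entrywise error $O((\alpha^qN)^{-1/2})$ with probability tending to one. The last step of Supplement C gives the upper bound.

For the lower bound, put $\kappa=(8\alpha^qN)^{-1/2}$ and
$$P(t)=\kappa\prod_{j=1}^q\frac{t-1+2j/q}{2j/q}.$$
Then $P(\tau(G))$ equals $\kappa$ on clean samples and vanishes on all others. So $\mathbb EP(\tau(G))^2=1/(8N)$.

Fix any $a<\rho$. Since $q!\ge(q/e)^q$, we have $|P|\le\kappa\,(e(a+a^{-1})/2)^q$ on $\mathcal E_a$. For small $c$ and large $N$, all of (8) holds. Lemma 3(a) gives $\kappa^*\ge\kappa$.

**Part (iii).** The constant polynomial $P=(8N)^{-1/2}$ in Lemma 3(a) gives $\kappa^*\ge(8N)^{-1/2}$. For the upper bound, take $k=\lfloor c'\log N\rfloor$ in Theorem 1. Choose $c'$ so small that $k\le q$ and $(Aq/k)^k\le\sqrt N$. Both terms of (5) are then at most a negative power of $N$.

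**Part (iv).** Here $q\to\infty$ and $N\le q^{O(1)}$. So a fixed $k$ in (14) gives (8), and Lemma 3(a) gives $\kappa^*\ge\delta(\theta')^k$. ∎

## E. Proof of Theorem 3

**Upper bound.** Record every clean value of a confounder as $0$. This changes neither $\Omega(G)$ nor the validity of the conditional probability bound.

Let $\nu$ be the law of $G$. Let $\nu_x$ be its law after the coordinates with $x_j=+1$ are set to zero. For $f\ge0$,
$$\mathbb Ef(0,G_{-j})\le\alpha^{-1}\mathbb E\big[f(0,G_{-j})\mathbf 1\{G_j=0\}\big]\le\alpha^{-1}\mathbb Ef(G).$$
Iterating gives $d\nu_x/d\nu\le\alpha^{-\#\{j:\,x_j=1\}}$. Hence $\tilde L_t=\sum_x\mu_t(x)\,d\nu_x/d\nu$ satisfies
$$|\tilde L_t|\le\Big(\frac{|1-t|}2+\frac{|1+t|}{2\alpha}\Big)^q\le e^{q|1+t|/\alpha}.$$
Moreover $\mathbb E[\tilde L_t(G)ZZ^\top]=F(t)$, where $F$ is as in Lemma 1 with $G^+=0$ and $G^-=G$.

Define $\operatorname{Ext}_k$ using $\varphi_0$, which is centered at $t=-1$, and put $\tilde w=\operatorname{Ext}_k\tilde L$. The argument of Supplement B, on the circle of radius $\theta_0k/(2q)$, gives $|\tilde w|\le(Cq/k)^k$.

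Run steps 3 and 4 with the weights $\tilde w(g_i)$. As in Supplement C, the entrywise error is
$$O\Big(\theta_0^k+(Cq/k)^k\sqrt{(q+\log p)/n}\Big).$$
Take $k\sim rk_N$ with $r<1/2$ and use (15). Then let $r\to1/2$.

**Lower bound.** Fix $\alpha'\in(\alpha,1)$, and define $\xi>0$ by $e^\xi=\alpha'(1-\alpha)/(\alpha(1-\alpha'))$. Let $S(x)=\#\{j:x_j=1\}$, and let $S_0$ be a mode of $\mathrm{Bin}(q,\alpha')$. Draw $x$ with probability proportional to
$$\mu_{t_{\alpha'}}(x)\,e^{-\xi|S(x)-S_0|}.$$
Given $x$, draw the $G_j$ independently. Take $G_j$ uniform on the window if $x_j=1$, and uniform on $(g^*,2g^*)$ otherwise. The conditional odds that $G_j$ is clean are at least $\alpha/(1-\alpha)$, so this law is admissible.

Because $S_0$ is a mode, $\Pr(S=l)\le e^{-\xi|l-S_0|}$, and $|S_0-\alpha'q|\le1$. With $\beta(u)=\frac\pi2\mathbf 1\{|u|>g^*\}$ we have $\tau=2S/q-1$. Therefore
$$\mathbb E|\tau-t_{\alpha'}|^{2k}\le(Ck/q)^{2k}.$$
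Apply Lemma 3(a) to $P=\delta B^k$. Here $B$ comes from Lemma 4 for $\alpha'$, and $k\sim rk_N$ with $r>1/2$. Finally let $r\to1/2$, $\theta'\to\theta_{\alpha'}$ and $\alpha'\to\alpha$. ∎

## F. Proof of Theorem 4

We use Theorem 1.1 of Barvinok and Barvinok (2021). It states that
$$\sum_{z\in\{\pm1\}^p}\exp\Big(\sum_{u<v}a_{uv}z_uz_v+\sum_uh_uz_u\Big)\neq0$$
whenever, for some $0<\delta<1$ and every $u$,
$$\sum_{v\ne u}|\operatorname{Re}a_{uv}|\le1-\delta,\qquad\sum_{v\ne u}|\operatorname{Im}a_{uv}|\le\frac{\delta^2}{10},\qquad|\operatorname{Im}h_u|\le\frac{\delta^2}{10}.$$
With $\delta=\gamma/2$, it applies to the couplings $s\Theta(g)$ for all $s$ in the rectangle
$$\mathcal U=\{|\operatorname{Re}s|<1+\gamma/2,\ |\operatorname{Im}s|<\gamma^2/40\}.$$

**Bound the complex moments.** For a set $V$ of at most $2d+1$ vertices, let $m_V(s,g)$ be the normalized moment of $\prod_{u\in V}z_u$, with couplings $s\Theta(g)$ and no field. It is holomorphic in $s\in\mathcal U$. Consider
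$$Q(\xi)=\sum_{V'\subseteq V}m_{V'}(s,g)\prod_{u\in V'}\xi_u.$$
For $\xi_u=\tanh h_u$, this is the ratio of the partition functions with and without the fields, divided by $\prod_u\cosh h_u$. So $Q$ has no zero on a closed polydisc of some radius $r=r(\gamma)>0$.

On each complex line through $0$, $Q$ has degree at most $|V|$ and constant term $1$. Factoring it gives $|Q|\le2^{|V|}$ on the polydisc. Cauchy's estimate then gives $|m_V|\le(2/r)^{|V|}\le C_1$, where $C_1=C_1(\gamma,d)$.

**Extrapolate the moments.** Let $\psi$ map the unit disc conformally onto $\mathcal U$, with $\psi(0)=0$ and $\psi(a^2)=1$ for some $a\in(0,1)$. Then
$$m_V(1,g)=\sum_la^{2l}m_{V,l}(g),\qquad m_{V,l}(g)=[\zeta^l]\,m_V(\psi(\zeta),g).$$
Each $m_{V,l}$ is bounded by $C_1$, and is a polynomial of degree at most $l$ in the entries of $\Theta(g)$.

The matrix $\Theta(G^x)$ is affine in $x$. Hence $\sum_x\mu_t(x)\,\mathbb E\,m_{V,l}(G^x)$ has degree at most $l$ in $t$, and it is bounded by $C_1$ on $[-1,1]$. Bernstein's growth inequality for polynomials bounds it by $C_1a^{-l}$ on $\mathcal E_a$. Summing over $l$,
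$$\Big|\sum_x\mu_t(x)\,\mathbb E\,m_V(1,G^x)\Big|\le\frac{C_1}{1-a}\quad\text{on }\mathcal E_a.$$

Now repeat Supplements B and C with $\mathcal E_a$ in place of $\mathcal E_\rho$, and let $\vartheta$ be the corresponding value of (4). Cauchy's estimate bounds the truncation error by $O(\vartheta^k)$. Use $O(d\log p)$ blocks and a correspondingly smaller $c_0$.

With probability at least $1-1/p$, this estimates all clean moments of order at most $2d+1$ with an error $\Delta$ of the order stated in the theorem. We may assume that $\Delta$ is small, since otherwise the zero estimator suffices.

**Recover the couplings.** This step follows Bresler, Mossel and Sly (2013). Under the clean law, each configuration of at most $2d+1$ spins has probability at least $(1+e^2)^{-2d-1}$. So the estimated moments give every clean conditional mean of $Z_u$ given $Z_V$, for $|V|\le2d$ and $u\notin V$, within $C_2\Delta$.

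For each $u$, choose a set $V\not\ni u$ with $|V|\le d$ that has the following property: adding at most $d$ vertices other than $u$ changes the estimated conditional mean by at most $2C_2\Delta$. The true neighborhood of $u$ has this property, so such a set exists.

Add the true neighborhood to the chosen $V$. This shows that the estimated conditional mean given $z_V$ is within $3C_2\Delta$ of $\tanh(\sum_v\Theta_{0,uv}z_v)$, for every $z$. Applying $\operatorname{artanh}$ and comparing $z_v=+1$ with $z_v=-1$ gives each $\Theta_{0,uv}$ within $O(\Delta)$. ∎
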